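\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\one}{\mathbf{1}}

\title{A split-variable view of totally unimodular sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of El Halabi and Cevher that the convex envelope of a totally unimodular (TU) sparsity penalty is its linear programming relaxation. We write the signal as $u-v$ and its relaxed support as $u+v$. The constraints are then TU in all the variables at once, and every integer solution describes a signal together with its exact support. Cramer's rule finishes the argument. The proof computes no conjugate, and it quotes neither a minimax theorem nor an integrality theorem.
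\end{abstract}

\section{Introduction}

A recurring task in machine learning is to estimate a vector $x\in\R^p$ from far fewer than $p$ linear measurements. This requires prior knowledge, which often concerns the support of $x$: it may be covered by a few groups, form a rooted tree, or avoid neighboring positions. Such knowledge is easy to express as a combinatorial penalty. To use it in a convex program, we want the largest convex function below that penalty.

Bach \cite{bach} found this function, over the unit $\ell_\infty$-ball, for non-decreasing submodular penalties. El Halabi and Cevher \cite{EC} found it for penalties defined by integer programs with TU constraints. Their main theorem \cite[Proposition 1]{EC} says that the natural linear program (LP) is the answer, and they derive their group, hierarchical and dispersive relaxations from it.

Their proof has two stages, as do the other routes we know (cf., Section~\ref{sec:known}). The first is the integrality of the polytope of relaxed supports. The second transfers this fact from supports to signals. Our observation is that a linear change of variables removes the second stage.

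The ingredients are classical. Writing $x=u-v$ is the usual way to turn basis pursuit into an LP \cite{CDS}, and it is also used in integer sparse recovery \cite{LPST}. Moving to a vertex and applying Cramer's rule is the textbook proof that TU systems have integer vertices \cite{HK,schrijver}. Our contribution is to notice that, after the split, this one argument proves the whole envelope theorem, with latent variables, weights of either sign and infinite values. The complete proof is in Section~\ref{sec:TU}. The later sections only illustrate it.

\section{Preliminaries}

Absolute values and inequalities of vectors are entrywise. We write $\one$ for the all-ones vector and $\one_{\supp(x)}$ for the indicator vector of $\{i:x_i\neq0\}$. Penalties take values in $\R\cup\{+\infty\}$, and $\min\emptyset=+\infty$. An inequality is \emph{tight} at a point if it holds there with equality. A \emph{unit row} has one entry $\pm1$ and zeros elsewhere.

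\begin{definition}[Total unimodularity]
A matrix is TU if all its square submatrices have determinant in $\{-1,0,1\}$.
\end{definition}

\begin{definition}[Envelope and biconjugate]
The convex envelope of $g$ is the largest convex function below $g$. The biconjugate $g^{**}$ is the supremum of the affine functions below $g$.
\end{definition}

The two notions agree for all the functions considered here, and \cite{EC} uses them interchangeably. This is the standard Fenchel--Moreau theorem \cite[Theorem 12.2]{rock}. We do not need it to find the envelope. For completeness, Appendix~\ref{app:closed} proves the case that justifies the notation $g^{**}$.

\section{A two-stage view of earlier proofs}\label{sec:known}

\subsection{Conjugation}

The proof in \cite{EC} expresses the Fenchel conjugate of the penalty as a maximum over binary vectors. It relaxes that maximum by quoting the integrality of TU systems. It then conjugates again, exchanging a supremum and a minimum by Sion's theorem \cite{sion}. The later formula of El Halabi, Bach and Cevher \cite{EBC} for general set functions builds on this calculation.

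\subsection{Convex hulls}

Two more recent lines of work can be adapted to give the theorem. Kim, Tawarmalani and Richard \cite[Theorem 2.3]{KTR} recover the convex hull of a sign-invariant set from the hull of its non-negative part. To use this, one first handles the non-negative part by integrality, and then convexifies a second time over sign patterns.

Wei, G\'omez and K\"u\c{c}\"ukyavuz \cite[Theorem 3]{WGK} and Shafiee and K{\i}l{\i}n\c{c}-Karzan \cite[Proposition 1]{SK} attach continuous variables to a binary set whose hull is already known. They use support functions and explicit convex combinations, respectively. Here too integrality is a separate input. Moreover, their indicators may be on while the coefficient is zero, so a penalty on the exact support needs a further limit or sign argument.

The proof below keeps only the integrality argument that all these routes share, and writes it out in full.

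\section{Totally unimodular sparsity models}\label{sec:TU}

We use one familiar fact about determinants.

\begin{lemma}\label{lem:TU}
A TU matrix stays TU when we repeat a column or append a unit row.
\end{lemma}
\begin{proof}
A square submatrix that uses both copies of a column is singular. One that uses the new row can be expanded along it. So every new minor is zero or, up to sign, equal to $1$ or to an old minor.
\end{proof}

\begin{definition}[TU penalties, \cite{EC}]\label{def:TU}
Let $[M_1,M_2]\in\R^{l\times(m+p)}$ be TU, and let $c\in\mathbb{Z}^l$, $d\in\R^m$, $e\in\R^p$. The associated penalty is
\[
g(x):=\min_{\omega\in\{0,1\}^m}\{d^T\omega+e^Ts:\ M_1\omega+M_2s\le c,\ s=\one_{\supp(x)}\}
\]
for $\|x\|_\infty\le1$, and $g(x):=+\infty$ outside this ball.
\end{definition}

\begin{proposition}[Convexification of TU penalties, \cite{EC}]\label{prop:main}
The convex envelope of $g$ is
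\begin{equation}\label{eq:LP}
L(x):=\min_{\omega\in[0,1]^m,\ s\in[0,1]^p}\{d^T\omega+e^Ts:\ M_1\omega+M_2s\le c,\ |x|\le s\}.
\end{equation}
\end{proposition}

\begin{proof}
The function $L$ is convex, because the cost in \eqref{eq:LP} is linear and the constraints are jointly convex in $(\omega,s,x)$. Also $L\le g$, because $|x|\le\one_{\supp(x)}$ on the ball. It remains to show that every convex $h\le g$ satisfies $h\le L$.

Make the invertible substitution
\[
x=u-v,\qquad s=u+v.
\]
Then $|x|\le s$ becomes $u,v\ge0$, and the constraints of \eqref{eq:LP} say that $z=(\omega,u,v)$ lies in the bounded polyhedron
\[
\mathcal{Q}:=\{z\ge0:\ M_1\omega+M_2u+M_2v\le c,\ \ u+v\le\one,\ \ \omega\le\one\}.
\]
This system is TU by Lemma~\ref{lem:TU}: start from $[M_1,M_2]$, append the unit rows of $s\le\one$, repeat the columns of $s$, and append the unit rows of $\omega\le\one$ and $z\ge0$. We must show that the convex function
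\[
\varphi(z):=h(u-v)-d^T\omega-e^T(u+v)
\]
is at most $0$ on $\mathcal{Q}$.

\emph{This holds at integer points.} There $\omega$ is binary and each $(u_i,v_i)$ is $(0,0)$, $(1,0)$ or $(0,1)$. So $u-v$ lies in the ball, and its support indicator is exactly $u+v$. Hence $h(u-v)\le g(u-v)\le d^T\omega+e^T(u+v)$.

\emph{If it fails anywhere, it fails at an integer point.} Among the $z\in\mathcal{Q}$ with $\varphi(z)>0$, take one with the most tight inequalities. Suppose some $w\ne0$ is orthogonal to all the tight rows. The line $z+\R w$ meets $\mathcal{Q}$ in a bounded segment, and each endpoint keeps the tight inequalities of $z$ and gains another. So $\varphi\le0$ at both endpoints, and convexity gives $\varphi(z)\le0$, which is false. The tight rows therefore have full column rank. Thus $z$ solves a square system with integer data and determinant $\pm1$, and it is an integer point by Cramer's rule.

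Together these two statements give $\varphi\le0$ on $\mathcal{Q}$, so $h\le L$.
\end{proof}

The proof covers infinite values: $\varphi(z)>0$ includes $\varphi(z)=+\infty$, and $h(x)\le L(x)$ is automatic when \eqref{eq:LP} is infeasible. For rational data, \eqref{eq:LP} is an explicit LP, so the envelope can be evaluated in polynomial time.

\begin{remark}\label{rem:bi}
The epigraph of $L$ is a linear image of the compact set $\mathcal{Q}$ plus a vertical ray. So $L$ is lower semi-continuous (l.s.c.) and bounded below, and the proposition can equally be written $g^{**}=L$ (cf., Appendix~\ref{app:closed}).
\end{remark}

\begin{remark}
In the original variables the same argument meets two obstacles. The rows of $x_i\le s_i$ and $-x_i\le s_i$ contain a minor $\pm2$. Also, at the integer point $(x_i,s_i)=(0,1)$, the indicator misreports the support. The substitution removes both: the two rows become unit rows, and that point becomes the fractional point $(u_i,v_i)=(\frac12,\frac12)$.
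\end{remark}

\begin{remark}\label{rem:int}
It is enough that $\mathcal{P}:=\{(\omega,s)\in[0,1]^{m+p}:M_1\omega+M_2s\le c\}$ has integer vertices. Indeed, the point $z$ chosen in the proof is a vertex of $\mathcal{Q}$. For each $i$, one of $u_i,v_i$ vanishes, since otherwise we could shift mass between them in both directions. Fixing one such coordinate at zero for each $i$ gives a face of $\mathcal{Q}$ that is a copy of $\mathcal{P}$, and $z$ is a vertex of this face. So $z$ is again an integer point. This covers the extension in \cite[Remark 4]{EC}, since a totally dual integral system (bounds included) with integer right-hand side has integer vertices \cite{EG}.
\end{remark}

\section{Group sparsity}

We illustrate the proposition on models from \cite{EC}. All formulas are for $\|x\|_\infty\le1$. Let the groups $\mathcal{G}_1,\dots,\mathcal{G}_k$ cover $\{1,\dots,p\}$, and let $B$ have their indicator vectors as columns.

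\subsection{Minimal group cover}

The cheapest cover of the support has cost $d^T\omega$ and constraints $s\le B\omega$. If $B$ is TU, so is $[-B,I]$, by Lemma~\ref{lem:TU} applied to the transpose. We may take $s=|x|$ in \eqref{eq:LP}, which gives the latent group lasso
\[
L(x)=\min_{\omega\in[0,1]^k}\{d^T\omega:B\omega\ge|x|\}.
\]

\subsection{Hierarchical model}

The smallest tree model shows the split at work. Take $p=2$, the cost $s_1+s_2$ and the constraint $s_2\le s_1$. At $x=(0,1)$ the child is active without its parent, so $g(x)=+\infty$. Yet \eqref{eq:LP} has the binary solution $s=(1,1)$, of cost $2$. In the new variables this solution is fractional: $u=(\frac12,1)$ and $v=(\frac12,0)$. It is the midpoint of two integer points of $\mathcal{Q}$, which represent the valid signals $(1,1)$ and $(-1,1)$, each of cost $2$.

\section{Dispersive sparsity models}

The group knapsack penalty \cite[Section 6.1]{EC} has one latent variable $\omega$, the cost $\omega$, and the constraints $B^Ts\le\omega\one$. The matrix $[-\one,B^T]$ need not be TU when $B$ is: for the groups $\{1\},\{2\},\{3\},\{1,2,3\}$, its determinant is $\pm2$. The formula stated in \cite{EC} nevertheless holds, by Remark~\ref{rem:int}.

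\begin{proposition}[Convexification]
If $B$ is TU, the convex envelope of the group knapsack penalty equals $\max_j\|x_{\mathcal{G}_j}\|_1$ where this is at most $1$, and $+\infty$ elsewhere.
\end{proposition}
\begin{proof}
Since the groups cover all coordinates, $\mathcal{P}$ is the pyramid with apex $0$ and base $\{1\}\times\{s\ge0:B^Ts\le\one\}$. The base has integer vertices by Lemma~\ref{lem:TU} and Cramer's rule. So Remark~\ref{rem:int} applies, and we take $s=|x|$ in \eqref{eq:LP}.
\end{proof}

\section{Conclusions}

We have shown that tightness of the LP relaxation of a TU penalty takes no more than the argument for integrality of a TU system. Splitting the signal repeats some columns of the constraint matrix and makes every integer solution record an exact support. No separate passage from supports to signals is then required.

\appendix

\section{The biconjugate}\label{app:closed}

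Neither appendix is used in the proof of Proposition~\ref{prop:main}. The following lemma and its proof are standard.

\begin{lemma}\label{lem:closed}
If $L\le g$ is convex, l.s.c.\ and bounded below, then $L\le g^{**}$.
\end{lemma}
\begin{proof}
The case $L\equiv+\infty$ is immediate. Otherwise, fix $x$ and a real $r<L(x)$. Let $(x-y,r+\mu)$ be the point of the epigraph of $L$ nearest to $(x,r)$, at distance $\delta>0$. Then $\mu\ge0$, or else $(x-y,r)$ would be a nearer point of the epigraph. The nearest-point inequality reads
\[
\mu(t-r)\ge y^T(x'-x)+\delta^2\qquad\text{whenever } t\ge L(x').
\]
As $L$ is bounded below, some $\varepsilon>0$ satisfies $\varepsilon(t-r)\ge-\delta^2$ for all such $t$. Adding the two inequalities shows that the affine function $x'\mapsto r+y^T(x'-x)/(\mu+\varepsilon)$ lies below $L$, hence below $g$. So $g^{**}(x)\ge r$.
\end{proof}

Since $g^{**}$ is a convex function below $g$, Proposition~\ref{prop:main} gives the reverse inequality. This proves the identity in Remark~\ref{rem:bi}.

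\section{General set functions}

El Halabi and Cevher reach their theorem through a general criterion \cite[Lemma 1]{EC}. Our proof bypasses it, but it too holds without a minimax theorem. The chain of inequalities below is essentially their computation of the first conjugate.

\begin{proposition}[Convexification]
Let $f$ be proper, convex and l.s.c.\ on $[0,1]^p$. Let $g(x)=f(\one_{\supp(x)})$ on the unit $\ell_\infty$-ball and $g=+\infty$ outside it. Suppose that, for every $y$, the function $|y|^Ts-f(s)$ has a binary maximizer over $[0,1]^p$. Then
\[
g^{**}(x)=\min\{f(s):|x|\le s\le\one\}.
\]
In particular, $g^{**}$ is tractable whenever this minimum is.
\end{proposition}
\begin{proof}
The right side is convex and lies below $g$. By compactness of the cube, it is l.s.c.\ and bounded below. So it is at most $g^{**}$, by Lemma~\ref{lem:closed}.

Conversely, let $h(x)=y^Tx+a$ lie below $g$, and let $\bar s$ be a binary maximizer for $y$. Put $\bar x_i=\bar s_i$ if $y_i\ge0$, and $\bar x_i=-\bar s_i$ otherwise. For $|x|\le s\le\one$,
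\[
h(x)-f(s)\le a+|y|^Ts-f(s)\le a+|y|^T\bar s-f(\bar s)=h(\bar x)-g(\bar x)\le0.
\]
Taking the supremum over $h$ and the minimum over $s$ finishes the proof.
\end{proof}

\end{document}
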